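# A short proof of the optimality of least squares cross-validation in kernel deconvolution, under a tail condition on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square integrable density is estimated from noisy observations whose own density is bounded. The characteristic function of the noise has no zeros and decays like a power. Youndjé and Wells stated that cross-validation over polynomially many, polynomially small bandwidths is almost surely asymptotically optimal. We show that their statement is false as printed. We then prove it under one added logarithmic tail condition on the kernel, dropping several of their other assumptions. The only concentration tool is Bernstein's inequality for independent sums. The added condition is automatic if the kernel or its Fourier transform has compact support, and the $o$ in it cannot be replaced by $O$.

**Une preuve courte de l'optimalité de la validation croisée en déconvolution, sous une condition de queue sur le noyau**

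**Résumé.** Le théorème d'optimalité de Youndjé et Wells est faux tel qu'il est imprimé. Nous le déduisons de l'inégalité de Bernstein après avoir ajouté à leurs hypothèses une condition logarithmique sur le noyau.

## Version française abrégée

Notons $\hat b$ la fenêtre choisie par validation croisée et $b_0$ celle qui minimise l'erreur quadratique intégrée sur la même grille. Sous les hypothèses (H.1)–(H.5) de la Section 2, le rapport $ISE(\hat b)/ISE(b_0)$ tend presque sûrement vers 1 (Théorème 2.1). Les quatre premières découlent de celles de [16]. Un contre-exemple montre que la cinquième ne peut pas être omise (Théorème 2.2).

---

## 1. Introduction

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$. The noise $\varepsilon$ is independent of $X$ and has a known density $h$. The density $f$ of $X$ is to be estimated, and $g=f*h$ is the density of $Y$. Write $\Phi_a(t)\triangleq\int e^{itx}a(x)\,dx$ and $\Phi_n(t)\triangleq n^{-1}\sum_j e^{itY_j}$. For a kernel $K$ and a bandwidth $b$, put

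$$k_b(t)\triangleq\Phi_K(bt),\qquad w\triangleq|\Phi_h|^{-2}.$$

The deconvolution estimator $f_b$ of Stefanski and Carroll [14] is the function with Fourier transform $k_b\Phi_n/\Phi_h$. Its error is $ISE(b)\triangleq\int|f_b-f|^2$. Up to an additive constant, this is estimated by

$$CV(b)\triangleq\int|f_b|^2-\frac1\pi\int k_bw\,\alpha_n,\qquad \alpha_n(t)\triangleq\frac1{n(n-1)}\sum_{j\ne l}e^{it(Y_j-Y_l)}.\tag{1}$$

Without noise, this is the criterion of Rudemo [12] and Bowman [3], whose optimality is due to Hall [7] and Stone [15]. Later treatments use chaining for $U$-processes (Nolan and Pollard [11]) or exponential inequalities for degenerate $U$-statistics (Dalelane [4]; Lerasle, Magalhães and Reynaud-Bouret [9]).

With noise, the rule goes back to [14]. Youndjé and Wells [16] state its almost sure optimality when $\Phi_h$ decays like a power. Their sketch asserts a lower bound for $ISE$ and refers to the computations of Marron [10] for the main estimate.

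Their statement cannot be proved exactly as printed, because it has a counterexample. This Note adds a tail condition on the kernel and gives a short, complete proof. The proof uses no moment combinatorics, no chaining and no quoted inequality for $U$-statistics. It needs neither an expansion of the bias nor the equivalence of $ISE$ with its mean. Two observations make this possible:

- In the frequency domain, the quadratic part of (1) is an average of integrals of products of two independent sums. Bernstein's inequality can be applied to one factor and then to the other.
- When two bandwidths are compared, the linear part reduces to inner products of a stochastic error with a bias. These are negligible whatever the size of the bias.

The individual devices are known. The split into linear and degenerate quadratic parts is in [15], and comparing candidates in pairs is standard in this subject. Decoupling by a random subset is found in Bourgain and Tzafriri [2]. Iterating an inequality for sums after decoupling is the method of Giné, Latała and Zinn [5], of which Lemma 3.1 is an elementary instance. Identity (11) is the commutation of smoothing operators exploited by Goldenshluger and Lepski [6].

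Section 2 states the results and Section 3 contains the whole proof of optimality. Section 4 gives the counterexample, which that proof does not use.

## 2. The optimality result

With $\beta$ as in (H.1) below, set

$$\kappa(t)\triangleq(1+|t|^{2\beta})|\Phi_K(t)|,\qquad \tau(\lambda)\triangleq\int_{\{\kappa>\lambda\}}\kappa(t)\,dt .$$

The hypotheses are:

**(H.1)** $\Phi_h$ has no zeros, and $t^\beta|\Phi_h(t)|\to c_h\in(0,\infty)$ as $t\to\infty$, for some $\beta>0$.

**(H.2)** $K$ is real and symmetric, $\int K=1$, $\int(1+|x|)|K(x)|\,dx<\infty$, and $\int\kappa<\infty$.

**(H.3)** $f\in L^2$ and $g$ is bounded.

**(H.4)** For some $\gamma,\rho>0$ and all large $n$, the grid $B_n'$ is a nonempty, nonrandom subset of $(0,n^{-\gamma}]$ with at most $n^\rho$ points.

**(H.5)** $\tau(\lambda)=o(1/\log\lambda)$ as $\lambda\to\infty$.

*Remark 1.* – The assumptions of [16], with all integrals taken in Lebesgue's sense, are the following.

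- (A.1) $h$ has a finite second moment.
- (A.2) $\Phi_h$ has no zeros, and $t^\beta\Phi_h(t)$ has a nonzero limit at $+\infty$ for some $\beta>1$.
- (A.3) $K$ is symmetric, $\int K=1$, $\int|x|K$ is finite and $0<\int x^2K<\infty$.
- (A.4) $|t|^{2\beta}\Phi_K\in L^1$.
- (A.5) $|t|^{\beta-1}\Phi_K'$ and $|t|^\beta\Phi_K''$ belong to $L^1$.
- (A.6) $f,g,h\in L^2$, $f\in C^2$, and $f,f'',g$ are bounded.
- (A.7) $B_n'$ consists of $n^\rho$ points of $[An^{-1/(2\beta+5)-\nu},Bn^{-1/(2\beta+5)+\nu}]$, where $\rho>0$, $0<A<B$ and $0<\nu<1/((2\beta+5)(2\beta+6))$.

They imply (H.1)–(H.4), so (H.5) is the only addition. We do not use (A.1), (A.5), the smoothness of $f$, the restriction $\beta>1$, or any lower bound on the bandwidths.

*Remark 2.* – Since $\tau(\lambda)\log\lambda\le\int_{\{\kappa>\lambda\}}\kappa\log\kappa$, condition (H.5) holds whenever $\int\kappa\log(2+\kappa)<\infty$. Given (H.2), it is therefore enough that $\kappa$ be bounded, or square integrable, or that (A.4) hold with an extra factor $\log(2+|t|)$.

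In particular, (H.5) adds nothing to the assumptions of [16] in either of the following cases, where $\kappa$ is bounded.

- $|\Phi_K|$ is eventually nonincreasing, as for the Gaussian kernel or a compactly supported $\Phi_K$. Then $t\kappa(t)\le C\int_{t/2}^t\kappa$ for large $t$.
- $K$ has compact support. Then $\Phi_K=\Phi_K*\chi$ for a Schwartz function $\chi$, so $\kappa\le C\,\kappa*\big((1+|t|^{2\beta})|\chi|\big)$.

Let $\hat b$ and $b_0$ be any minimizers over $B_n'$ of $CV$ and $ISE$ respectively.

**THEOREM 2.1.** – *If* (H.1)–(H.5) *hold, and in particular if* (A.1)–(A.7) *and* (H.5) *hold, then*

$$\frac{ISE(\hat b)}{ISE(b_0)}\longrightarrow1\quad a.s.$$

**THEOREM 2.2.** – *There are probability densities $f,h,K$ and grids $B_n'$ satisfying* (A.1)–(A.7), *with $\tau(\lambda)=O(1/\log\lambda)$, such that $ISE(\hat b)/ISE(b_0)\to\infty$ in probability along a subsequence of sample sizes.*

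Thus (H.5) can be neither omitted nor relaxed from $o$ to $O$. We do not claim that it is necessary for each individual kernel.

According to [16], Hesse [8] obtained optimality in probability, and Youndjé and Wells later treated the multivariate problem [17]. We have not had access to the texts of [8] and [17]. Theorem 2.2 concerns only the statement printed in [16].

## 3. Proof of Theorem 2.1

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$ and of the bandwidths. For functions of $t$, $\|\cdot\|_q$ is the Lebesgue norm and $\langle a,a'\rangle\triangleq\operatorname{Re}\int a\,\overline{a'}$. For random variables, put

$$[Z]_p\triangleq(E|Z|^p)^{1/p},\qquad p\triangleq\log n .$$

If each of at most $n^r$ variables satisfies $[Z]_p\le\delta_n$, Markov's inequality gives $P(\max|Z|>e^{r+2}\delta_n)\le n^{-2}$. By the Borel–Cantelli lemma,

$$\max\,[Z]_p\to0\quad\Longrightarrow\quad\max|Z|\to0\ \text{ a.s.}\tag{2}$$

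We use Bernstein's inequality in moment form ([1], Theorems 2.10 and 2.3, applied to real and imaginary parts). If the $Z_j$ are independent and centred, with $|Z_j|\le L$, then for $p\ge2$ and an absolute constant $C$,

$$\Big[\sum Z_j\Big]_p\le C\Big(\sqrt{p\textstyle\sum E|Z_j|^2}+pL\Big).\tag{3}$$

Let $e_j(t)\triangleq e^{itY_j}-\Phi_g(t)$. For $I\subset\{1,\dots,n\}$ let $S_I\triangleq\sum_{j\in I}e_j$, and write $S$ for the full sum. For $a\in L^1$, possibly with $\|a\|_2=\infty$, define

$$Q(a)\triangleq\frac1{n(n-1)}\sum_{j\ne l}\int a\,e_j\overline{e_l},\qquad N(a)\triangleq\min\Big\{\|a\|_1,\ \|a\|_2+\sqrt{p/n}\,\|a\|_1\Big\}.$$

**LEMMA 3.1.** – *If $g$ is bounded, then for every nonrandom $a\in L^1$ and every $I$,*

$$\Big[\int aS_I\Big]_p\le C\sqrt{pn}\,N(a),\qquad [Q(a)]_p\le C\,\frac pn\,N(a).$$

*Proof.* – The variables $\int ae_j=\Phi_a(Y_j)-E\Phi_a(Y_j)$ are bounded by $2\|a\|_1$. Their variance is at most $\|a\|_1^2$, and by Plancherel's identity also at most $2\pi\|g\|_\infty\|a\|_2^2$. As $p\le n$, the first bound follows from (3).

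Since $|e_j|\le2$, (3) also gives $[S_I(t)]_p\le C\sqrt{pn}$ for each $t$. By Minkowski's integral inequality, $\big[\|aS_I\|_q\big]_p\le C\sqrt{pn}\,\|a\|_q$ for $q=1,2$. Now condition on the observations outside $I$ and apply the first bound to the function $a\overline{S_{I^c}}$:

$$\Big[\int aS_I\overline{S_{I^c}}\Big]_p\le C\sqrt{pn}\,\big[N(a\overline{S_{I^c}})\big]_p\le Cpn\,N(a).$$

A given pair $j\ne l$ satisfies $j\in I$, $l\notin I$ for a quarter of all subsets $I$. Hence $\sum_{j\ne l}e_j\overline{e_l}$ is four times the average of $S_I\overline{S_{I^c}}$ over $I$. The triangle inequality gives the second bound. ∎

Introduce the stochastic error, the bias and their scales:

$$\xi_b\triangleq\frac{k_bS}{n\Phi_h},\qquad r_b\triangleq(1-k_b)\Phi_f,\qquad v_b\triangleq\frac1{nb^{2\beta+1}},\qquad R(b)\triangleq v_b+\|r_b\|_2^2 .$$

Note that $k_b$ is real, $\Phi_{f_b}=k_b\Phi_f+\xi_b$, and $2\pi\,ISE(b)=\|\xi_b-r_b\|_2^2$.

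**Step 1. The negligible terms.** We show that almost surely, uniformly in $b,b'\in B_n'$,

$$\langle\xi_b,r_{b'}\rangle=o\big(R(b)+R(b')\big),\qquad Q(k_b^2w)=o(v_b),\tag{4}$$

$$Q(k_bw)=o(v_b).\tag{5}$$

By (2), it suffices to prove these estimates for the norms $[\,\cdot\,]_p$.

By (H.1), $w(t)\le C(1+|t|^{2\beta})$, so $|k_b(t)|w(t)\le Cb^{-2\beta}\kappa(bt)$. By (H.2), $\Phi_K$ and $\Phi_K'$ are bounded. The derivative of $(1+t^{2\beta})\Phi_K^2$ on $[1,\infty)$ is therefore $O(\kappa)$, hence integrable, and so $\kappa|\Phi_K|$ is bounded. It follows that

$$\|k_bw\|_1+\|k_b^2w\|_1\le Cnv_b,\qquad\|k_b^2w\|_\infty\le Cb\,nv_b.\tag{6}$$

For the linear term, take $a=k_b\overline{r_{b'}}/\Phi_h$. By (6) and the Cauchy–Schwarz inequality, $\|a\|_2\le C\sqrt{bnv_b}\,\|r_{b'}\|_2$ and $\|a\|_1\le C\sqrt{nv_b}\,\|r_{b'}\|_2$. The lemma gives

$$[\langle\xi_b,r_{b'}\rangle]_p\le C\big(\sqrt{pb}+p/\sqrt n\big)\sqrt{v_b}\,\|r_{b'}\|_2=o\big(R(b)+R(b')\big).$$

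For the quadratic terms, put $\lambda=n^{\gamma/2}$ and let $a$ be either $k_b^2w$ or $k_bw\,\mathbf 1\{\kappa(bt)\le\lambda\}$. In both cases $\|a\|_1\le Cnv_b$ and $\|a\|_\infty\le C\lambda b\,nv_b$. Since $\|a\|_2^2\le\|a\|_1\|a\|_\infty$, the lemma gives

$$[Q(a)]_p\le Cp\big(\sqrt{\lambda b}+\sqrt{p/n}\big)v_b=o(v_b).$$

This proves (4). The remaining piece $a=k_bw\,\mathbf 1\{\kappa(bt)>\lambda\}$ has $\|a\|_1\le C\tau(\lambda)nv_b$, so

$$[Q(a)]_p\le C\tau(n^{\gamma/2})(\log n)\,v_b=o(v_b).\tag{7}$$

This proves (5). Condition (H.5) is used only in (7).

**Step 2. A lower bound for $ISE$.** Expand $|S|^2$ and use $|e_j|\ge1-|\Phi_g|$ on the diagonal:

$$\|\xi_b\|_2^2\ge\frac{n-1}n\,Q(k_b^2w)+v_b\int\Phi_K(t)^2\,b^{2\beta}w(t/b)\big(1-|\Phi_g(t/b)|\big)^2dt .\tag{8}$$

As $b\to0$, the integrand tends to $c_h^{-2}|t|^{2\beta}\Phi_K(t)^2$, by (H.1) and the Riemann–Lebesgue lemma. By Fatou's lemma the integral stays above a positive constant. With (4) we obtain, almost surely, for all large $n$ and all $b\in B_n'$,

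$$2\pi\,ISE(b)=\|\xi_b\|_2^2-2\langle\xi_b,r_b\rangle+\|r_b\|_2^2\ge cR(b).\tag{9}$$

**Step 3. Comparison of two bandwidths.** Substituting $e^{itY_j}=\Phi_g+e_j$ in $\alpha_n$ gives

$$\int k_bw\,\alpha_n=\langle k_b\Phi_f,\Phi_f\rangle+2\langle\xi_b,\Phi_f\rangle+Q(k_bw).$$

Therefore $D\triangleq ISE-CV$ satisfies

$$\pi D(b)=\tfrac12\|\Phi_f\|_2^2+\langle\xi_b,\Phi_f\rangle+Q(k_bw).\tag{10}$$

Since $k_b-k_{b'}=k_b(1-k_{b'})-k_{b'}(1-k_b)$, we have

$$\langle\xi_b-\xi_{b'},\Phi_f\rangle=\langle\xi_b,r_{b'}\rangle-\langle\xi_{b'},r_b\rangle.\tag{11}$$

By (4), (5) and (9), it follows that $D(b)-D(b')=o\big(ISE(b)+ISE(b')\big)$ almost surely, uniformly on the grid. Finally $CV(\hat b)\le CV(b_0)$, so

$$0\le ISE(\hat b)-ISE(b_0)\le D(\hat b)-D(b_0)=o\big(ISE(\hat b)+ISE(b_0)\big)\quad\text{a.s.}$$

The theorem follows. ∎

## 4. Proof of Theorem 2.2

Assumptions (A.4) and (A.5) allow $\Phi_K$ to have thin bumps far from the origin. As $b$ runs through the grid, such a bump scans many frequencies. At one of them $n|\Phi_n|^2$ is of order $\log n$, and this draws $CV$ to a bandwidth that is too small.

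**The densities.** Let $h(x)=e^{-|x|}/2$, so that $\beta=2$ and $w(t)=(1+t^2)^2$. Let $f$ be the density proportional to $(\sin(x/4)/x)^4$. It has a finite second moment. Its transform $\psi\triangleq\Phi_f$ is a cubic B-spline: it is $C^2$, positive on $(-1,1)$ and zero elsewhere. Thus (A.1), (A.2) and (A.6) hold, and $\Phi_g(t)=0$ for $|t|\ge1$.

**The kernel.** Let $M$ be a large number, chosen at the end. In this section $c$ and $C$ do not depend on $M$. Put

$$n_u\triangleq2^{2^u},\qquad\mu_u\triangleq M/\log n_u,\qquad\theta_u\triangleq\mu_u/n_u^3\qquad(u\ge u_0),$$

where $u_0\ge1$ is so large that $\sum\mu_u\le1$. Define

$$K(x)\triangleq\Big(1-\sum\theta_u\Big)f(x)+\sum\frac{\theta_u}{n_u}\,f\Big(\frac x{n_u}\Big)(1+\cos n_ux).$$

Its transform is

$$\Phi_K(t)=\Big(1-\sum\theta_u\Big)\psi(t)+\sum\theta_u\Big\{\psi(n_ut)+\tfrac12\psi\big(n_u(t-n_u)\big)+\tfrac12\psi\big(n_u(t+n_u)\big)\Big\}.$$

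So $K$ is a symmetric probability density and $0\le\Phi_K\le1$. Since $\sum\theta_un_u^2\le1$, we have $\int x^2K\le C$, and the series may be differentiated twice termwise.

The bumps at $\pm n_u$ have height $\theta_u/2$ and width $2/n_u$. They contribute at most $C\theta_un_u^3=C\mu_u$ to each of $\int\kappa$, $\int|t\Phi_K'|$ and $\int t^2|\Phi_K''|$. The term $\theta_u\psi(n_ut)$ contributes at most $C\theta_u$. Hence (A.3)–(A.5) hold and $\int\kappa\le C$.

Moreover $\kappa\le2$ on $[-1,1]$, and $\kappa\le Cn_u$ on the bumps at $\pm n_u$. The $\mu_u$ decrease geometrically, so for large $\lambda$

$$\tau(\lambda)\le C\sum_{n_u>\lambda/C}\mu_u=O(1/\log\lambda).$$

**The grid.** Put $s\triangleq n^{1/9+1/100}$, $v\triangleq s^5/n$ and $t_l\triangleq ns+l$. Let $B_n'$ consist of

$$b_*\triangleq n^{-1/9}\qquad\text{and}\qquad b_l\triangleq n/t_l\in[1/(2s),1/s],\quad1\le l<n.$$

Then (A.7) holds with $\rho=1$, $\nu=1/100$, $A=1/2$ and $B=1$. We have

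$$v\le v_{b_l}\le32v,\qquad b_l^4\le b_*^4=v_{b_*}=o(v).$$

**Step 1. Two bounds for $CV$.** Since $\alpha_n=|\Phi_n|^2-(1-|\Phi_n|^2)/(n-1)$,

$$2\pi\,CV(b)=-\int(2k_b-k_b^2)\,w|\Phi_n|^2+\frac2{n-1}\int k_bw\,(1-|\Phi_n|^2).$$

The last term lies in $[0,Cv_b]$. The factor $2k_b-k_b^2=1-(1-k_b)^2$ always lies in $[k_b,2k_b]$. For $|t|\le1$ it lies in $[1-Cb^4,1]$, because $\int x^2K\le C$. Set

$$F\triangleq\int_{|t|\le1}w|\Phi_n|^2\le8,\qquad G(b)\triangleq\int_{|t|>1}k_bw|\Phi_n|^2 .$$

Then

$$-2G(b)\le2\pi\,CV(b)+F\le-G(b)+C(v_b+b^4).\tag{12}$$

For $|t|>1$ we have $E|\Phi_n(t)|^2=1/n$, so $EG(b_*)\le Cv_{b_*}$. Also $E\|\xi_{b_*}\|_2^2\le Cv_{b_*}$ and $\|r_{b_*}\|_2^2\le Cb_*^4$. By Markov's inequality,

$$G(b_*)=o_P(v),\qquad ISE(b_*)=o_P(v).\tag{13}$$

**Step 2. A large value of $\Phi_n$.** We show that, with probability tending to one,

$$\max_l\,n|\Phi_n(t_l)|^2\ge c\log n.\tag{14}$$

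This is an estimate of the type of Salem and Zygmund [13]. Let $q\triangleq\lfloor\frac12\log n\rfloor$ and $W_l\triangleq|\sum_je^{it_lY_j}|^{2q}$.

Take $l\ne l'$ and integers $m,m'\in[-2q,2q]$, not both zero. Then $|mt_l+m't_{l'}|$ is at least $ns-4qn$ if $m+m'\ne0$, and equals $|m(l-l')|$ otherwise. For large $n$ it is at least 1 in both cases, so $\Phi_g(mt_l+m't_{l'})=0$.

Expanding the products now shows that the $W_l$ are uncorrelated. It also shows that $EW_l$ is the number of pairs of $q$-tuples from $\{1,\dots,n\}$ that are rearrangements of each other, and that $EW_l^2$ is the same count for $2q$-tuples. For large $n$, therefore,

$$EW_l\ge q!\,n(n-1)\cdots(n-q+1)\ge\tfrac12q!\,n^q,\qquad EW_l^2\le(2q)!\,n^{2q}\le4^q(q!\,n^q)^2 .$$

By Chebyshev's inequality, the average of the $W_l$ is at least $q!\,n^q/4$, except with probability at most $16\cdot4^q/(n-1)$. This probability tends to zero because $4^q\le n^{\log2}$. As $(q!/4)^{1/q}\ge q/(4e)$, (14) follows.

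**Step 3. Conclusion.** Let $n=n_u\to\infty$, and let $l$ attain the maximum in (14). Consider the interval $|t-t_l|\le s/(2n)$. On it:

- $\Phi_n$ varies by at most $(s/n)\,n^{-1}\sum|Y_j|=o_P(n^{-1/2})$;
- $|n(b_lt-n)|\le1/2$, so that $k_{b_l}(t)\ge c\theta_u$;
- $w(t)\ge(ns)^4$.

Hence, with probability tending to one,

$$G(b_l)\ge c\cdot\frac sn\cdot\frac M{n^3\log n}\cdot(ns)^4\cdot\frac{\log n}n=cMv .$$

On this event, (12) and (13) give

$$2\pi\big(CV(b_l)-CV(b_*)\big)\le\big(C-cM+o_P(1)\big)v.$$

Fix $M>C/c$. Then $P(\hat b=b_*)\to0$ along $(n_u)$.

The proof of (9) did not use (H.5), so (9) holds for this kernel. There is therefore a $c'>0$ such that $ISE(\hat b)\ge c'v$ with probability tending to one along $(n_u)$. By (13), $ISE(b_0)\le ISE(b_*)=o_P(v)$. So the ratio $ISE(\hat b)/ISE(b_0)$ tends to infinity in probability along $(n_u)$. ∎
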